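# Strongly Convex Semi-Infinite Optimization under Function Perturbations: Length of the Solution Path

Claude

*Autonomous unpublished manuscript*

**Abstract** Huy and Yao proved that conditions known to give Lipschitz stability of a convex semi-infinite program under canonical perturbations also suffice when all the convex data are perturbed. We show that the two perturbation models are far apart once the total movement of the solution is measured. Consider a line segment of programs in the unit ball of $\mathbb R^n$, with normalized data, a fixed modulus of strong convexity and Slater margin $s\to0$. If only the objective and the right-hand sides vary, the worst-case length of the solution path has order $\sqrt{\log(1/s)}$ for $n\ge2$. If the constraint functions vary, we prove that the optimal exponent of $1/s$ is smaller than $1$ in every dimension and equals $1-\exp(-n^{1+o(1)})$ as $n\to\infty$. The examples giving this exponent have affine constraints and satisfy the hypotheses of Huy and Yao along the whole segment.

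**Keywords** Semi-infinite optimization · Solution path · Function perturbations · Slater constraint qualification · Extended Nürnberger condition · Lower bounds

## 1 Introduction

Let $\mathbb B$ be the closed Euclidean unit ball, $\Omega\subset\mathbb B\subset\mathbb R^n$ a nonempty closed convex set, and $T$ a nonempty compact metric space. A parameter is a pair $p=(f,g)$, where $f:\mathbb R^n\to\mathbb R$ is convex and $g:\mathbb R^n\times T\to\mathbb R$ is continuous, with each $g_t:=g(\cdot,t)$ convex. It defines the problem

$$(\mathrm{CSI})_p:\qquad \min f(x)\quad\text{subject to } x\in\Omega,\quad g_t(x)\le0\ \ \forall t\in T,$$

with solution set $\mathcal S(p)$. Huy and Yao [1, Theorem 3.1] proved that $\mathcal S$ is pseudo-Lipschitz at $(p,x)\in\operatorname{gph}\mathcal S$, for a metric of uniform convergence on compact sets, under two conditions:

(i) some $\hat x\in\Omega$ satisfies $g_t(\hat x)<0$ for all $t\in T$;

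(ii) there is no set $T_0$ of fewer than $n$ indices active at $x$ such that $-\partial f(x)$ meets $\operatorname{cone}\bigl(\bigcup_{t\in T_0}\partial g_t(x)\bigr)+N_\Omega(x)$.

Cánovas, Klatte, López and Parra [2] had obtained this conclusion for canonical perturbations, that is, linear changes of the objective and changes of the right-hand sides. We ask how good a quantitative version of the theorem of [1] can be, and whether it can match the canonical case.

Pointwise Lipschitz moduli are poorly suited to this comparison, since rescaling the constraints inflates them in both models. We use instead the distance travelled by the solution along a segment

$$p^\theta=(f^\theta,g^\theta):=(1-\theta)p^0+\theta p^1,\qquad \theta\in[0,1].$$

We call the segment

- *normalized* if $f^0,f^1$ and all $g^0_t,g^1_t$ are $1$-Lipschitz and bounded by $1$ in absolute value on $2\mathbb B$;
- *of margin* $s\in\,]0,1]$ if for each $\theta$ some $\hat x\in\Omega$ satisfies $g^\theta_t(\hat x)\le-s$ for all $t$;
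- *$\mu$-convex*, where $\mu\in\,]0,1]$, if $f^i-\frac\mu2\|\cdot\|^2$ is convex for $i=0,1$.

When $\mathcal S(p^\theta)=\{x(\theta)\}$ for all $\theta$, we write $\operatorname{len}$ for the length (total variation) of $x(\cdot)$. Any Lipschitz estimate along the segment bounds this length.

Earlier quantitative work is of a different kind. Lipschitz moduli and Hoffman constants of solution maps under canonical perturbations are studied in [3–5]. Strong convexity and (i) yield Hölder estimates of order $1/2$ [6], while Robinson's example [7], revisited in [8], shows that they do not yield local Lipschitz continuity. Linear programs whose matrix depends on one parameter are treated in [9, 10], and Bolte and Pauwels [11] construct a Tikhonov path of infinite length. We know of no earlier study of the worst-case length in terms of the Slater margin.

An elementary multiplier argument gives $\operatorname{len}=O(1/(\mu s))$. Our goal is to determine how far this can be improved. Let $\Lambda_n(s)$ be the supremum of $\operatorname{len}$ over all $T$, $\Omega$ and all normalized $\frac14$-convex segments of margin $s$ in $\mathbb R^n$. Put

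$$\alpha_n:=\limsup_{s\to0}\frac{\log\Lambda_n(s)}{\log(1/s)}.$$

We prove that

$$\frac1{16^n\,n!+1}\ \le\ 1-\alpha_n\ \le\ \frac12\Bigl(\frac45\Bigr)^{\lfloor (n-2)/28\rfloor},\tag{1}$$

the left inequality for all $n$ and the right one for $n\ge30$. Thus a power of $s$ can always be saved, even without (ii). The saving is exponentially small in $n$, even if (ii) holds everywhere, the constraints are affine and the objective is fixed. By contrast, under the same normalization, canonical perturbations give length $O(\sqrt{\log(2/s)})$.

Section 2 reduces the problem to ordered finite sequences, which we call chains. Section 3 proves the upper bounds and treats right-hand side perturbations. Section 4 constructs the examples for (1).

## 2 Preliminaries and Auxiliary Results

Throughout, $c$ and $C$ are positive constants that depend only on the dimension and may change from line to line. We write $v(\theta):=f^\theta(x(\theta))$.

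**Lemma 2.1** *For a normalized $\mu$-convex segment of margin $s$, there are affine functions $a_\theta$ with $\|\nabla a_\theta\|\le6/s$ and $|a_\theta(x(\theta))|\le6/s$ such that*

$$v(\theta')\ge v(\theta)+(\theta'-\theta)\,a_\theta(x(\theta'))+\frac\mu2\|x(\theta')-x(\theta)\|^2\qquad\forall\theta,\theta'\in[0,1].\tag{2}$$

*If every $g^1_t-g^0_t$ is constant, one can take $\|\nabla a_\theta\|\le2$.*

*Proof* Fix $\theta$ and put $x=x(\theta)$. By the Karush–Kuhn–Tucker theorem under (i) [1, Lemma 3.1], there are finitely many active indices $t_j$ and numbers $\lambda_j\ge0$ such that $x$ minimizes $f^\theta+\sum_j\lambda_jg^\theta_{t_j}$ on $\Omega$. Evaluation at $\hat x$ gives $\sum_j\lambda_j\le2/s$. Hence $H^i:=f^i+\sum_j\lambda_jg^i_{t_j}$ is $(3/s)$-Lipschitz and bounded by $3/s$ on $2\mathbb B$.

The subdifferential sum rule provides affine functions $\ell^0,\ell^1$ with

$$\ell^i(x)=H^i(x),\qquad H^i\ge\ell^i+\tfrac\mu2\|\cdot-x\|^2,\qquad (1-\theta)\ell^0+\theta\ell^1\ge v(\theta)\ \text{ on }\Omega.$$

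Put $a_\theta:=\ell^1-\ell^0$. Feasibility of $x(\theta')$ gives $v(\theta')\ge((1-\theta')H^0+\theta'H^1)(x(\theta'))$, and (2) follows. If every $g^1_t-g^0_t$ is constant, the same subgradient of the constraint term can be used in $\ell^0$ and $\ell^1$. It then cancels in $a_\theta$. □

For triples $z=(x,m,b)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$, define

$$M(z,z'):=b'-b+\langle m',x\rangle-\langle m,x'\rangle.$$

We call $m$ the *slope* of $z$. The function $M$ is antisymmetric and affine in each argument. Direct expansion gives

$$M(z,z')+M(z',z'')-M(z,z'')=\langle m'-m,x-x''\rangle+\langle m''-m,x'-x\rangle.\tag{3}$$

**Definition 2.1** A *chain* in dimension $k$ is a sequence $z_0,\dots,z_N$ with slopes in $\mathbb B$ and $M(z_i,z_j)\ge0$ for all $i\le j$. Its *action*, *length* and *height* are

$$A:=\sum_iM(z_i,z_{i+1}),\qquad L:=\sum_i\|x_{i+1}-x_i\|,\qquad h:=\max_{i,j}M(z_i,z_j).$$

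A *block* $I$ is a subsequence of consecutive terms, with action $A(I)$, length $L(I)$ and height $h(I)$. We write $I\preceq J$ if the last index of $I$ is at most the first index of $J$.

Since $M$ is affine in each argument, $|M|\le h(I)$ on $\operatorname{co}I\times\operatorname{co}I$. Likewise, $M\ge0$ on $\operatorname{co}I\times\operatorname{co}J$ whenever $I\preceq J$.

**Lemma 2.2** *Let $0<\varepsilon\le1$, and let $J_1\preceq\dots\preceq J_Q$ be blocks contained in a block $G$. If $Q>(3/\varepsilon)^{2k+2}$, then $h(J_q)\le\varepsilon h(G)$ for some $q$.*

*Proof* Otherwise, choose $z^q,\tilde z^q\in J_q$ with $M(z^q,\tilde z^q)>\varepsilon h(G)$. For $q<q'$ we have $M(z^{q'},\tilde z^q)\le0$. So the functions $M(z^q,\cdot)$ on $G$ are $\varepsilon h(G)$-separated in the supremum norm. They lie in the ball of radius $h(G)$ of a space of dimension at most $2k+2$. Comparing volumes gives $Q\le(1+2/\varepsilon)^{2k+2}$, a contradiction. □

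**Lemma 2.3** *Let $J\preceq G\preceq J'$ be blocks. Suppose that the convex hull of the slopes of $J$ contains $m^*+\varrho\mathbb B$, where $0<\varrho\le1$. If $z_J\in\operatorname{co}J$ and $z_{J'}\in\operatorname{co}J'$ both have slope $m^*$, then*

$$h(G)\le15\varrho^{-2}\bigl(M(z_J,z_{J'})+h(J)+2L(J)\bigr).$$

*Proof* Put $r:=h(J)+2L(J)$ and $E:=M(z_J,z_{J'})+r$. For each unit vector $e$, choose $z^e\in\operatorname{co}J$ with slope $m^*+\varrho e$. If $z\in G\cup\{z_{J'}\}$, then $M(z^e,z)\ge0$. Applying (3) to $(z_J,z^e,z)$ therefore gives $M(z_J,z)\ge\varrho\langle e,x-x_J\rangle-r$. Hence

$$\varrho\|x-x_J\|\le M(z_J,z)+r.\tag{4}$$

In particular, $\|x_{J'}-x_J\|\le E/\varrho$.

Let $z\in G$. Applying (3) to $(z_J,z,z_{J'})$ and using $M(z,z_{J'})\ge0$, we obtain

$$M(z_J,z)+r\le E+2\|x_{J'}-x_J\|\le3E/\varrho.$$

By (4), $\|x-x_J\|\le3E/\varrho^2$.

Finally, for $z,z'\in G$, apply (3) to $(z_J,z,z')$. As $M(z_J,z)\ge0$, this gives $M(z,z')\le3E/\varrho+12E/\varrho^2$. □

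## 3 Upper Bounds for the Length of the Solution Path

The next inequality is the source of the power saving. It is related in spirit to the length bounds for self-contracted curves [12, 13], but here no angle condition is available.

**Proposition 3.1** *Let $\nu_k:=16^kk!$. There is $C_k\ge1$ such that every chain in dimension $k$ satisfies*

$$A\le\delta L+C_k\,\delta^{1-\nu_k}h\qquad\forall\delta\in\,]0,1].$$

*Proof* For $k=0$ the action telescopes, so $A\le h$. Let $k\ge1$ and assume the result in dimension $k-1$. Put

$$K:=C_{k-1}\delta^{1-\nu_{k-1}}\ge1,\qquad \eta:=\delta/K,\qquad \varrho:=\eta/(k+1).$$

*Step 1: thin blocks.* Call a block $I$ *thin* if there are a unit vector $e$ and a number $\bar m$ such that $\varepsilon_i:=\langle e,m_i\rangle-\bar m$ satisfies $|\varepsilon_i|\le\eta$ on $I$.

For such a block, let $L_i$ be its length up to the index $i$. Define $\tilde z_i$ by projecting $x_i$ and $m_i$ onto $e^\perp$ and replacing $b_i$ by

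$$b_i+(\varepsilon_i-\bar m)\langle e,x_i\rangle+2\eta L_i.$$

For $i\le j$,

$$M(\tilde z_i,\tilde z_j)-M(z_i,z_j)=(\varepsilon_i+\varepsilon_j)\langle e,x_j-x_i\rangle+2\eta(L_j-L_i)\in[0,4\eta L(I)].$$

So $(\tilde z_i)$ is a chain in dimension $k-1$. Its action is at least $A(I)$, its length is at most $L(I)$, and its height is at most $h(I)+4\eta L(I)$. By induction, every thin block satisfies

$$A(I)-5\delta L(I)\le Kh(I).\tag{5}$$

*Step 2: cutting the chain.* Starting at $z_0$, take the shortest block violating (5), and repeat from its last term. This cuts the chain into violating blocks and a final block, possibly a single term, that satisfies (5).

A violating block $I$ satisfies (5) once its last term is removed, and its last step has action at most $h(I)$. Hence $A(I)-5\delta L(I)\le2Kh(I)$. The violating blocks with $h(I)<\eta L(I)$ contribute at most $2\delta L$ to $\sum2Kh(I)$. Let $\mathcal H$ be the family of the other violating blocks. Since action and length are additive,

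$$A\le7\delta L+Kh+2K\sum_{I\in\mathcal H}h(I).\tag{6}$$

Moreover,

$$h(I)+2L(I)\le3h(I)/\varrho\qquad\forall I\in\mathcal H.\tag{7}$$

No block in $\mathcal H$ is thin, so the convex hull of its slopes has width greater than $2\eta$ in every direction. A convex body in $\mathbb R^k$ of minimal width $w$ contains the ball of radius $w/(k+1)$ about its centroid. The hull therefore contains a ball of radius $2\varrho$. Using a $\varrho$-net of $\mathbb B$, we split $\mathcal H$ into at most $(3/\varrho)^k$ classes, in each of which all hulls contain one common ball $m^*+\varrho\mathbb B$.

*Step 3: summing within a class.* Put $\varepsilon:=\varrho^3/90$ and $Q:=\lfloor(3/\varepsilon)^{2k+2}\rfloor+1$. Divide the blocks of a class, in their order, into groups of $Q$, leaving fewer than $Q$ at the end. Let $G_1\preceq\dots\preceq G_P$ be the smallest blocks containing the respective groups.

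By Lemma 2.2, the $i$th group has a member $J_i$ with $h(J_i)\le\varepsilon h(G_i)$. Choose $z^i\in\operatorname{co}J_i$ with slope $m^*$. Lemma 2.3 and (7) give

$$h(G_i)\le15\varrho^{-2}M(z^{i-1},z^{i+1})+\tfrac12h(G_{i-1})\qquad(1<i<P).$$

By (3), $M$ is additive along points of equal slope. Hence $\sum_iM(z^{i-1},z^{i+1})\le2h$. Since $h(G_1),h(G_P)\le h$, summation yields $\sum_ih(G_i)\le64\varrho^{-2}h$. So the heights of all blocks in the class sum to at most $65Q\varrho^{-2}h$.

Summing over the classes gives $\sum_{I\in\mathcal H}h(I)\le C\eta^{-(7k+8)}h$. We insert this in (6) and use $K=\delta/\eta$ and $7k+9\le16k$:

$$A\le7\delta L+C\delta\,\eta^{-16k}h\le7\delta L+C\delta^{1-\nu_k}h.$$

Replacing $\delta$ by $\delta/7$ completes the induction. □

**Theorem 3.1** *Every normalized $\mu$-convex segment of margin $s$ in $\mathbb R^n$ satisfies*

$$\operatorname{len}\le C\,(\mu s)^{-1+1/(16^nn!+1)}.$$

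*Proof* Let $0=\theta_0<\dots<\theta_N=1$. With $a_\theta$ from Lemma 2.1, write $\frac s6a_{\theta_i}=b_i+\langle m_i,\cdot\rangle$, and put $z_i:=(x(\theta_i),m_i,b_i)$. Adding (2) to the same inequality with $\theta$ and $\theta'$ exchanged gives

$$M(z_i,z_j)\ge\frac{\mu s}6\,\frac{\|x(\theta_j)-x(\theta_i)\|^2}{\theta_j-\theta_i}\qquad(i<j).$$

Thus $(z_i)$ is a chain, and $A\ge\mu sL^2/6$ by the Cauchy–Schwarz inequality. Also $h\le6$, because $|a_\theta|\le18/s$ on $\Omega$.

Take $\nu=\nu_n$ and $\delta=(\mu s)^{1/(\nu+1)}$. Proposition 3.1 gives $\delta^{\nu+1}L^2\le6\delta L+C\delta^{1-\nu}$, so $L\le C\delta^{-\nu}$. The supremum of $L$ over all partitions is $\operatorname{len}$. □

Strong convexity can be replaced by a uniformly sharp minimum. This version also applies to linear objectives.

**Corollary 3.1** *Consider a normalized segment of margin $s$. Suppose that, for some $\rho\in\,]0,1]$, one has $f^\theta(y)\ge f^\theta(x(\theta))+\rho\|y-x(\theta)\|$ for all $\theta$ and all $y$ feasible for $p^\theta$. Then $\operatorname{len}\le C(\rho s)^{-1+1/(16^nn!+1)}$.*

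*Proof* The function $\frac\rho2\|\cdot\|^2$ is $\rho$-Lipschitz on $\mathbb B$. Replacing $f^i$ by $(f^i+\frac\rho2\|\cdot\|^2)/3$ therefore leaves $x(\cdot)$ unchanged, and the new segment is normalized and $(\rho/3)$-convex. □

Some such growth constant is needed: the margin and conditions (i), (ii) alone give no bound.

*Example 3.1* Let $\gamma:[0,1]\to[-\frac14,\frac14]$ be any continuous piecewise affine function. Choose $\eta>0$ and a piecewise affine $\varphi$ such that both functions $\varphi\pm\eta\gamma$ are convex. Scale $\eta$ and $\varphi$ together so that $\eta\le1$ and all affine pieces of these two functions are bounded by $\frac18$ on $[0,1]$. On $\Omega=\mathbb B\subset\mathbb R^2$, minimize $x_1/2$ subject to

$$\tfrac13\bigl(e(\theta)-x_1\mp\eta x_2\bigr)\le0\quad\text{for each affine piece } e\text{ of }\varphi\pm\eta\gamma.$$

This segment is normalized, and $\hat x=(\frac12,0)$ gives margin $\frac18$. The solution is $(\varphi(\theta),\gamma(\theta))$, and (ii) holds for all $\theta$. The length is arbitrarily large.

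We now turn to a special case that contains the canonical perturbations.

**Theorem 3.2** *If a normalized $\mu$-convex segment has margin $s$ and every $g^1_t-g^0_t$ is constant, then $\operatorname{len}\le C\mu^{-1}\sqrt{\log(2/s)}$, with an absolute constant $C$.*

*Proof* Put $V(\theta):=v(\theta)+4\theta^2/\mu$ and $\sigma(\theta):=a_\theta(x(\theta))+8\theta/\mu$. Let $\Delta$ denote increments from $\theta$ to $\theta'$. We have $\|\nabla a_\theta\|\le2$ and $2|\Delta\theta|\|\Delta x\|\le\frac4\mu(\Delta\theta)^2+\frac\mu4\|\Delta x\|^2$. Hence (2) gives

$$\Delta V\ge\sigma(\theta)\Delta\theta+\tfrac\mu4\|\Delta x\|^2.$$

So $V$ is convex, $\sigma$ is a bounded selection of its subdifferential, and $\|\Delta x\|^2\le\frac2\mu\Delta\theta\,\Delta\sigma$.

Let $\omega(\theta):=\theta(1-\theta)+s$. The Cauchy–Schwarz inequality on partitions with mesh tending to zero yields

$$\operatorname{len}^2\le\frac2\mu\int_0^1\frac{d\theta}{\omega}\int_0^1\omega\,d\sigma.$$

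The first integral is at most $C\log(2/s)$. By integration by parts, the second equals

$$V(0)+V(1)-2\int_0^1V\,d\theta+s\bigl(\sigma(1)-\sigma(0)\bigr)\le C/\mu.\qquad\square$$

The remaining examples use $\Omega=\mathbb B$ and

$$f^0=f^1=F/4,\qquad F(x):=x_1+\tfrac12\|x\|^2.\tag{8}$$

This objective meets the requirements for a normalized $\frac14$-convex segment.

*Example 3.2* The order $\sqrt{\log(1/s)}$ is attained in $\mathbb R^2$, and hence for all $n\ge2$. Let $N\ge2$ and $\varphi(\theta):=-(\ln\theta)/(64N)$. For $1\le j\le N$, put

$$\theta_j:=2^{-j},\qquad y_j:=\frac{(-1)^j}{64\sqrt N},\qquad x^j:=\Bigl(\sqrt{1+2\varphi(\theta_j)-y_j^2}-1,\ y_j\Bigr).$$

Then $F(x^j)=\varphi(\theta_j)$. Since $r-1-\ln r\ge|i-j|/6$ for $r=2^{j-i}$, we have

$$\tfrac12\|x^i-x^j\|^2\le\frac{|i-j|}{1024N}\le\varphi(\theta_i)-\varphi(\theta_j)-\varphi'(\theta_j)(\theta_i-\theta_j).$$

Impose the constraints

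$$\varphi'(\theta_j)(\theta-\theta_j)-\langle\nabla F(x^j),x-x^j\rangle\le0,\qquad j=1,\dots,N.$$

At $\theta=\theta_i$ the point $x^i$ is feasible, and the $i$th constraint shows that it is optimal. At $\hat x=(\frac12,0)$ all left-hand sides are at most $-\frac14$. Dividing them by $2^{N+2}$ gives a normalized segment of margin $2^{-N-4}$ with $\operatorname{len}\ge(N-1)/(32\sqrt N)$.

## 4 A Lower Bound for Problems with Linear Constraints

We need a long curve whose past and future are separated by a hyperplane at every time, with a quantitative gap. The first lemma is a self-similar construction. The form $M$ is the vertical coordinate of a Heisenberg group, and the construction is in the spirit of the fractal vertical curves of Antonelli and Young [14].

**Lemma 4.1** *Order $W_\ell:=\{1,\dots,27\}^\ell$ lexicographically. There are points $y_u\in2\mathbb B\subset\mathbb R^{28}$ and affine functions $q_u$, $u\in W_\ell$, with coefficients bounded by $2$, such that for all $u,u'\in W_\ell$*

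$$q_u(y_{u'})=-q_{u'}(y_u),\qquad|q_u(y_{u'})|\le4,\qquad q_u(y_{u'})\ge9^{-\ell}\ \text{ if }u<u'.$$

*Proof* Let $e_1,\dots,e_{27}$ be the standard basis of $\mathbb R^{27}$, and let $\Xi$ be the matrix with entries $\Xi_{ij}=\operatorname{sgn}(j-i)$. For $u=(u_0,\dots,u_{\ell-1})$, set

$$\xi_u:=\sum_i3^{-i}e_{u_i},\qquad\zeta_u:=\sum_{i<j}3^{-i-j}\operatorname{sgn}(u_j-u_i),$$

$$y_u:=(\xi_u,\zeta_u),\qquad q_u(\xi,\zeta):=\langle\xi_u,\Xi\xi\rangle+\zeta_u-\zeta.$$

Since $\|\xi_u\|_1\le\frac32$ and $|\zeta_u|\le\frac9{16}$, the points and coefficients are bounded as claimed. The function $\Phi(u,u'):=q_u(y_{u'})$ is antisymmetric.

Let $\hat u$ be $u$ without its first letter, and put $\chi(i):=\operatorname{sgn}(i-u_0)-\operatorname{sgn}(i-u'_0)$. Separating the terms that contain a first letter gives

$$\Phi(u,u')=\operatorname{sgn}(u'_0-u_0)+\sum_{j\ge1}3^{-j}\bigl(\chi(u_j)+\chi(u'_j)\bigr)+\tfrac19\Phi(\hat u,\hat u').$$

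As $|\chi|\le2$, induction on $\ell$ yields $|\Phi|\le27/8$. If $u_0<u'_0$, then $\chi\ge0$, so $\Phi(u,u')\ge5/8$. If $u_0=u'_0$, then $\Phi(u,u')=\Phi(\hat u,\hat u')/9$. Hence $\Phi(u,u')\ge\frac58\,9^{1-\ell}$ whenever $u<u'$. □

The number of points, $27^\ell$, grows faster than the inverse gap $9^\ell$. We exploit this repeatedly, using new coordinates at a smaller scale each time. Each repetition multiplies the defect of the exponent by $4/5$.

**Lemma 4.2** *Let $d\ge1$, $\beta:=\frac12(\frac45)^d$ and $R\ge2$. There exist*

- *a continuous piecewise affine curve $\gamma:[0,1]\to\frac14\mathbb B\subset\mathbb R^{28d+1}$ of length at least $cR^{1-\beta}$,*
- *affine functions $q_t$, continuous in $t\in[0,1]$, with coefficients bounded by $2$,*
- *a number $\varepsilon>0$,*

*such that*

$$(\theta-t)\,q_t(\gamma(\theta))\ge\frac cR\Bigl(\|\gamma(\theta)-\gamma(t)\|^2+\varepsilon^2(\theta-t)^2\Bigr)\qquad\forall t,\theta\in[0,1].\tag{9}$$

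*Here $c>0$ depends only on $d$.*

*Proof* For $1\le k\le d$, put

$$\beta_k:=\tfrac12\bigl(\tfrac45\bigr)^k,\qquad\ell_k:=\lceil\beta_k\log_9R\rceil,\qquad N_k:=27^{\ell_k},\qquad w_k:=9^{-\ell_k}.$$

Define amplitudes and time steps by

$$D_1:=\tfrac1{16},\quad D_{k+1}:=\frac{D_kw_k}{16},\qquad\tau_0:=1,\quad\tau_k:=\frac{\tau_{k-1}}{2N_k}.$$

Write $\asymp$ for equality up to factors depending only on $d$. Then $w_k\asymp R^{-\beta_k}$ and $N_k\asymp R^{3\beta_k/2}$. Since $\sum_{j<k}\beta_j=2-5\beta_k$, we get

$$\frac{D_k}{\tau_k}\asymp N_k\prod_{j<k}N_jw_j\asymp R^{1-\beta_k},\qquad\frac{\tau_kw_k}{D_k}\asymp\frac1R.\tag{10}$$

Order the tuples $U=(u^1,\dots,u^d)\in W_{\ell_1}\times\dots\times W_{\ell_d}$ lexicographically. Let $r_k\in\{0,\dots,N_k-1\}$ be the position of $u^k$ in $W_{\ell_k}$. Using Lemma 4.1, set

$$\theta_U:=\sum_kr_k\tau_k,\qquad Y_U:=\bigl(D_1y_{u^1},\dots,D_dy_{u^d},(-1)^{r_d}D_d\bigr),$$

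$$q_U(y^1,\dots,y^d,y^{d+1}):=\sum_{k=1}^dD_k\,q_{u^k}(y^k/D_k).$$

Then $\|Y_U\|\le\frac14$, the coefficients of $q_U$ are bounded by $2$, and $q_U(Y_{U'})$ is antisymmetric in $U,U'$.

Suppose that $U<U'$ first differ in component $k$. We have $\sum_{j>k}(N_j-1)\tau_j\le\tau_k/2$ and $4\sum_{j>k}D_j\le D_kw_k/2$. Therefore

$$\theta_{U'}-\theta_U\ge\frac{\tau_k}2,\qquad q_U(Y_{U'})\ge\frac{D_kw_k}2,\qquad\|Y_{U'}-Y_U\|\le7D_k.$$

The times lie in $[0,\frac12]$. Rescale them so that the last one is $1$, which only increases their differences. Put $\varepsilon:=D_d$ and

$$E(y,\tau):=\|y\|^2/\tau+\varepsilon^2\tau\quad(\tau>0),\qquad E(0,0):=0.$$

The three estimates above and (10) give

$$q_U(Y_{U'})\ge\frac cR\,E(Y_{U'}-Y_U,\theta_{U'}-\theta_U)\qquad(U\le U').\tag{11}$$

Define $\gamma(t)$ and $q_t$ by linear interpolation of $Y_U$ and $q_U$ between consecutive times $\theta_U$. The function $q_t(\gamma(\theta))$ remains antisymmetric, so it suffices to prove (9) for $t<\theta$.

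If $t$ and $\theta$ lie in one interpolation interval $[\theta_U,\theta_{U'}]$, antisymmetry gives

$$q_t(\gamma(\theta))=\frac{\theta-t}{\theta_{U'}-\theta_U}\,q_U(Y_{U'}).$$

Then (9) follows from (11) and the positive homogeneity of $E$. Otherwise, the triple $(q_t(\gamma(\theta)),\gamma(\theta)-\gamma(t),\theta-t)$ is a convex combination of triples $(q_U(Y_{U'}),Y_{U'}-Y_U,\theta_{U'}-\theta_U)$ with $U\le U'$. Then (9) follows from (11) and the convexity of $E$.

Finally, the last coordinate of $Y_U$ changes sign at least $\frac12\prod_kN_k$ times. So $\gamma$ has length at least $D_d\prod_kN_k=2^{-d}D_d/\tau_d\asymp R^{1-\beta}$. □

**Theorem 4.1** *Let $n\ge30$ and $\beta:=\frac12(\frac45)^{\lfloor(n-2)/28\rfloor}$. For every sufficiently small $s>0$, there is a normalized $\frac14$-convex segment of margin $s$ in $\mathbb R^n$ such that:*

(a) *$\Omega=\mathbb B$, the objective is (8), and all $g^\theta_t$ are affine;*

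(b) *conditions (i) and (ii) hold at $(p^\theta,x(\theta))$ for every $\theta\in[0,1]$;*

(c) $\operatorname{len}\ge c\,s^{-1+\beta}$.

*Proof* Apply Lemma 4.2 with $d=\lfloor(n-2)/28\rfloor$ and a number $R\ge2$ to be chosen. Append zero coordinates so that $\gamma$ takes values in $\mathbb R^{n-1}$. Let $\kappa$ be the factor $c/R$ in (9), and write $x=(x_1,y)\in\mathbb R\times\mathbb R^{n-1}$.

*The path.* Choose affinely independent vectors $\pi_1,\dots,\pi_n\in\mathbb R^{n-1}$ with sum zero. Let $\varphi$ be a multiple of $\sum_U|\theta-\theta_U|$ so large that all the piecewise affine functions

$$\psi_l:=\varphi+\langle\pi_l,\gamma\rangle,\qquad l=1,\dots,n,$$

are convex. Now multiply $\varphi$ and all $\pi_l$ by one small positive factor. We can thus assume that $0\le\varphi\le\frac1{32}$, that $\varphi$ is $(\varepsilon/4)$-Lipschitz, that $\|\pi_l\|\le1$, and that every affine piece of every $\psi_l$ is bounded by $1$ on $[0,1]$.

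Define

$$\bar x(\theta):=(X(\theta),\gamma(\theta)),\qquad X:=\sqrt{1+2\varphi-\|\gamma\|^2}-1.$$

Then $F(\bar x(\theta))=\varphi(\theta)$, $|X|\le\frac1{16}$ and $\|\bar x(\theta)\|\le\frac5{16}$. Moreover,

$$|X(\theta)-X(t)|\le\tfrac12\bigl(\varepsilon|\theta-t|+\|\gamma(\theta)-\gamma(t)\|\bigr).$$

Together with (9), this gives

$$\kappa^{-1}(\theta-t)\,q_t(\gamma(\theta))>\tfrac12\|\bar x(\theta)-\bar x(t)\|^2\qquad(t\ne\theta).\tag{12}$$

*The constraints.* Let $T$ consist of the triples $(l,e,t)$, where $1\le l\le n$, $e$ is an affine piece of $\psi_l$, and $t\in[0,1]$. This is a finite disjoint union of compact intervals. Put

$$G_{l,e,t}(x,\theta):=e(\theta)-\varphi(t)-\langle\nabla F(\bar x(t)),x-\bar x(t)\rangle-\langle\pi_l,y\rangle-\kappa^{-1}(\theta-t)\,q_t(y).$$

This function is affine in $x$, affine in $\theta$, and continuous in the index. Its coefficients are $O(R)$. Hence, for a suitable $C$, the functions $g^\theta:=G(\cdot,\theta)/(CR)$ and the objective (8) define a normalized segment satisfying (a).

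*Feasibility and margin.* Since $F$ is quadratic with identity Hessian,

$$G_{l,e,t}(\bar x(\theta),\theta)=\bigl[e(\theta)-\psi_l(\theta)\bigr]+\Bigl[\tfrac12\|\bar x(\theta)-\bar x(t)\|^2-\kappa^{-1}(\theta-t)\,q_t(\gamma(\theta))\Bigr].$$

Both brackets are nonpositive, by the convexity of $\psi_l$ and by (12). So $\bar x(\theta)$ is feasible. An index is active exactly when $t=\theta$ and $e(\theta)=\psi_l(\theta)$.

The coefficient of $x_1$ in $G_{l,e,t}$ is $-1-X(t)\le-\frac{15}{16}$. Therefore all $G_{l,e,t}(\cdot,\theta)$ are at most $-\frac14$ at the point $\bar x(\theta)+(\frac12,0)\in\mathbb B$. The segment has margin $1/(4CR)$, and (i) holds.

*Optimality and condition (ii).* Up to a common positive factor, the negatives of the active gradients are exactly the $n$ vectors

$$\nabla F(\bar x(\theta))+(0,\pi_l),\qquad l=1,\dots,n.$$

They are affinely independent and have the same nonzero first coordinate, so they form a basis of $\mathbb R^n$. Their mean is $\nabla F(\bar x(\theta))$. Thus the Karush–Kuhn–Tucker conditions hold, and $x(\theta)=\bar x(\theta)$.

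Representations in a basis are unique, so $\nabla F(\bar x(\theta))$ is not in the cone of fewer than $n$ of these vectors. Since $N_\Omega(\bar x(\theta))=\{0\}$, condition (ii) holds.

Finally, $\operatorname{len}$ is at least the length of $\gamma$, which is at least $cR^{1-\beta}$. Taking $R=1/(4Cs)$ proves (c). □

Theorems 3.1 and 4.1 together prove (1).

## 5 Concluding Remarks

Conditions (i) and (ii) give Lipschitz stability under both canonical and convex function perturbations, but this agreement does not extend to the length of solution paths. For normalized $\frac14$-convex segments, the worst case has order $\sqrt{\log(1/s)}$ in the first model when $n\ge2$. In the second model its exponent satisfies, for large $n$,

$$c_0\,n\le\log\frac1{1-\alpha_n}\le C_0\,n\log n,$$

with absolute constants $c_0,C_0>0$. The same bounds hold if (ii) is imposed at every point of the segment.

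We have not closed the factor $\log n$ between these estimates, and we do not claim that the restriction $n\ge30$ is essential. The minima in Theorem 4.1 are not uniformly sharp as $s\to0$, so that theorem gives no optimality statement for Corollary 3.1.

## References

1. Huy, N.Q., Yao, J.-C.: Semi-infinite optimization under convex function perturbations: Lipschitz stability. J. Optim. Theory Appl. **148**, 237–256 (2011)
2. Cánovas, M.J., Klatte, D., López, M.A., Parra, J.: Metric regularity in convex semi-infinite optimization under canonical perturbations. SIAM J. Optim. **18**, 717–732 (2007)
3. Cánovas, M.J., Hantoute, A., López, M.A., Parra, J.: Lipschitz modulus in convex semi-infinite optimization via d.c. functions. ESAIM Control Optim. Calc. Var. **15**, 763–781 (2009)
4. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034
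5. Cánovas, M.J., Fukushima, M., Parra, J.: Lipschitz modulus of the argmin mapping in convex quadratic optimization. arXiv:2511.11455
6. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
7. Robinson, S.M.: Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Program. Stud. **19**, 200–221 (1982)
8. Mestres, P., Allibhoy, A., Cortés, J.: Regularity properties of optimization-based controllers. arXiv:2311.13167
9. Istace, B., Derval, G., Miftari, B., Louveaux, Q.: Analyzing changes in optimal variables in linear programming with uncertain parameters. arXiv:2606.18830
10. Boveroux, L., Carvalho, M., Lodi, A., Louveaux, Q.: On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422
11. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
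12. Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata **38**, 211–227 (1991)
13. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211–1239 (2015)
14. Antonelli, G., Young, R.: Vertical curves and vertical fibers in the Heisenberg group. Preprint (2024)
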